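# The Critical Condition Number of Scheduled Grow-and-Prune Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduled grow-and-prune (GaP) trains a sparse model by making one of its $\kappa$ partitions dense at a time. Its cyclic version explores every weight in every round, so it might be expected to replace dense training at least when the dense optimum is already sparse. We show that this can fail on almost perfectly conditioned least-squares problems. With each step trained to optimality, the largest condition number at which cyclic GaP always finds the optimum is $1+\Theta(1/\ln\kappa)$. Keeping more weights changes only the constant. If the mask holds $\rho\ge 13/4$ times as many weights as the optimum needs, the threshold is
$$1+\frac{\pi\arccos(1/\rho-1)+o(1)}{\ln\kappa}.$$
Above it, there are instances at 90% sparsity on which the mask cycles forever from at least 90% of initial masks. The cause is the fixed order: parallel GaP and two randomized schedules succeed up to a condition number that does not depend on $\kappa$.

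## 1 Introduction

Weight pruning makes large neural networks cheaper to store and run. **Prune-from-dense** methods choose the mask after training the full model. **Sparse mask exploration** methods, such as SET (Mocanu et al., 2018) and RigL (Evci et al., 2020), avoid the full model but try only a few new weights at a time. The **scheduled grow-and-prune** methods of Ma et al. (2022) lie between the two. They grow one partition to dense, train, and prune it by magnitude, either in cyclic order (*C*-GaP) or on parallel copies (*P*-GaP).

More partitions mean less memory, and every weight is still explored once per round. Is anything lost by adding partitions? We ask this in the most favorable setting, a strongly convex loss whose minimizer already meets the sparsity budget. Prune-from-dense solves every such problem in one shot, so any failure is the price of never going dense.

Our contributions are the following.

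- We show that the critical condition number of *C*-GaP tends to 1 at rate $1/\ln\kappa$. We determine the leading constant whenever the budget is at least $13/4$ times the size of the optimum.
- We construct explicit limit cycles that involve no ties and are reached from random masks. They exist however generous the budget is.
- We prove exact recovery, uniformly in $\kappa$, for *P*-GaP and for random orders with and without replacement.

## 2 Methodology

The coordinates are divided into partitions $S_1,\dots,S_\kappa$ with budgets $k_1,\dots,k_\kappa$. We describe a mask by its pruned set $P$, so $|S_i\setminus P|=k_i$. The loss is
$$F(\theta)=\tfrac12(\theta-w)^\top H(\theta-w),\qquad H\succ0 .$$
Let $\chi$ be the condition number of $H$, and let $T$ be the support of $w$. An instance has **slack** $\rho\ge1$ if $k_i\ge\rho\,|T\cap S_i|$ for every $i$.

We write $u_Q$ for the restriction of a vector $u$ to a set $Q$, and $\theta(Q)$ for the minimizer of $F$ subject to $\theta_Q=0$. Progress is measured by the **missed mass** $m(P)=\|w_P\|^2$. Fine-tuning under the mask $P$ returns $w$ exactly when $m(P)=0$.

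### 2.1 Cyclic GaP

A step on partition $i$ has two stages.

1. Grow $S_i$ and train all unpruned weights, obtaining $\theta(P\setminus S_i)$.
2. Keep the $k_i$ entries of largest magnitude in $S_i$ and prune the rest of $S_i$.

A round of *C*-GaP takes steps on $1,\dots,\kappa$ in order. This is Algorithm 1 of Ma et al., with one budget per partition and each training phase run to optimality.

A run *recovers* $w$ if it reaches $m(P)=0$, which then persists. The **critical condition number** $\chi_C(\kappa,\rho)$ is the supremum of those $\chi$ for which *C*-GaP recovers $w$ on every instance with $\kappa$ partitions, slack $\rho$ and condition number at most $\chi$. Recovery is required from every initial mask and under every tie-breaking rule.

### 2.2 Parallel and randomized GaP

A round of *P*-GaP takes all $\kappa$ steps from the same mask and combines the $\kappa$ resulting partition masks. We also consider two serial schedules. One draws each partition independently and uniformly. The other visits the partitions in a fresh uniformly random order in each round.

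## 3 Main Results

Define
$$\alpha_\rho=\arccos(1/\rho-1),\qquad d_\rho=\min\Big\{\sqrt{\alpha^2+\beta^2}:\ \alpha,\beta\ge0,\ \cosh\beta\ge\rho(1+\cos\alpha)\Big\}.$$

**Theorem 1 (*C*-GaP threshold).** *For each fixed $\rho\ge1$, as $\kappa\to\infty$,*
$$1+\frac{\pi d_\rho-o(1)}{\ln\kappa}\ \le\ \chi_C(\kappa,\rho)\ \le\ 1+\frac{\pi\alpha_\rho+o(1)}{\ln\kappa}.$$
*Moreover $d_\rho\ge d_1=\ln(2+\sqrt3)$, and $d_\rho=\alpha_\rho$ for all $\rho\ge13/4$.*

Table 1: Bounds on the leading constant of $\chi_C-1$.

| Slack $\rho$ | 1 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|
| Lower bound $\pi d_\rho$ | 4.14 | 7.60 | 8.45 | $\pi^2$ |
| Upper bound $\pi\alpha_\rho$ | 4.93 | 7.60 | 8.45 | $\pi^2$ |

**Theorem 2 (Other schedules).** *Let $\gamma=(1+1/\rho)(\chi-1)^2$. The following hold for every $\kappa$ and every mask $P$, with $P'$ the resulting mask.*

*(a) A round of P-GaP gives $m(P')\le\gamma\,m(P)$.*

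*(b) If $\gamma<1$, then $\kappa$ steps on independent uniform partitions give $\mathbb E\,m(P')\le e^{\gamma-1}m(P)$.*

*(c) There is an absolute constant $\chi_0>1$ such that, if $\chi\le\chi_0$, a round in uniformly random order gives $\mathbb E\,m(P')\le m(P)/2$.*

The proofs are in Appendices C and D. Since $m$ takes finitely many values, contraction implies recovery, almost surely in the random cases.

**Remark 1.** Ma et al. motivate their schedule by its coverage of all weights, comparing it to sampling without replacement. Coverage does not suffice. At $\chi=1.01$, for any fixed slack and large enough $\kappa$, the cyclic schedule can fail forever. Sampling partitions with replacement succeeds whenever $\chi<1+1/\sqrt2$.

**Remark 2.** Part (c) gives a repair that needs no extra memory. Reshuffling the partitions keeps the coverage guarantee and removes the dependence on $\kappa$.

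## 4 Theoretical Justification

The two sides of Theorem 1 follow from two more detailed statements, proved in Appendices A and B. For $h\ge 0$ put
$$\Omega(h)=\sum_{j=1}^{\kappa-1}\arctan\Big(\tanh h\,\cot\frac{\pi j}{2\kappa}\Big).$$
This function increases continuously from $0$ toward $(\kappa-1)\pi/4$. For $\kappa\ge3$, the equation $\Omega(h)=\alpha_\rho/2$ therefore has a unique solution $h_*$.

**Proposition 1 (*C*-GaP limit cycle).** *Let $\kappa\ge3$, $\rho\ge1$ and $\chi>e^{(4\kappa-2)h_*}$, and let $r\in(1/2,1)$ be rational. There is an instance with slack $\rho$, condition number at most $\chi$, and equal partitions with pruning ratio $r$, on which the following holds.*

*From a uniformly random mask, with probability at least $r$, C-GaP enters a cycle of period two rounds by the end of its first round. Every mask on the cycle prunes at least a third of $T$, and no pruning decision involves a tie.*

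For example, with four partitions and $\rho=1$, the value $\chi=22$ suffices.

**Proposition 2 (*C*-GaP convergence).** *Let one round take $P$ to $P'$.*

*(a) If $\Delta=\big(\frac{\chi+1}{2}\big)^{\lceil\log_2\kappa\rceil+2}-1<\frac12$, then $m(P')\le\frac{2\Delta^2}{1-2\Delta^2}\,m(P)$. This holds for every $\mu$-strongly convex, $L$-smooth loss whose minimizer $w$ meets the budgets, with $\chi=L/\mu$.*

*(b) Fix $\rho\ge1$ and $0<c<\pi d_\rho$. There is $\delta>0$ such that, for all large $\kappa$, every quadratic instance with slack $\rho$ and $\chi\le1+c/\ln\kappa$ satisfies $m(P')\le(1-\delta)m(P)$.*

**Remark 3.** The dense partition always has new masks behind it and old masks ahead of it. This imbalance can distort its weights by an amount of order $\chi-1$ at each of about $\ln\kappa$ distance scales. In Proposition 1 the distortions add up to a rotation that carries useful weights onto useless coordinates. Proposition 2(b) shows that for $\rho\ge13/4$ no other mechanism is cheaper to leading order.

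## 5 Related Works

**Convergence of sparse training**: Ma et al. (2022) bound the average squared gradient of a partition-wise version of *C*-GaP, up to a mask error that need not vanish. They leave *P*-GaP unanalyzed. Lin et al. (2020) give a bound of the same type for pruning with feedback. Such bounds are compatible with limit cycles and do not say whether the right mask is found.

**Hard thresholding**: Jain et al. (2014) show that iterative hard thresholding with a global budget converges at any condition number once the slack is $32\chi^2$. Peste et al. (2021) and Nittala et al. (2026) use slack of the same order in their analyses of alternating sparse training. Theorem 1 shows that *C*-GaP admits no such trade-off. Our Lemma 2(a) is the usual thresholding estimate from this literature (see Foucart, 2011).

**Order of block updates**: Cyclic order can slow down Gauss–Seidel and coordinate descent (Oswald, 1994; Sun & Ye, 2016). Oswald & Zhou (2015) remove a logarithmic factor by reshuffling. That logarithm is the norm of triangular truncation, asymptotically $(\ln\kappa)/\pi$ (Angelos et al., 1992; Mathias, 1993), and we use the same estimate. Those methods converge on every positive definite quadratic, whereas here the logarithm decides whether convergence occurs. The closest qualitative precedent is multi-block ADMM, which can diverge in cyclic order (Chen et al., 2016) but converges in expectation on linear systems under random permutations (Sun et al., 2015).

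**Tools**: Our multiscale argument adapts the Rademacher–Menshov decomposition. The counterexample uses the classical solution of Cauchy systems by partial fractions. Its matrix is a circulant analogue of a Toeplitz matrix with a pure Fisher–Hartwig jump.

## 6 Limitations

We do not determine the leading constant for $1\le\rho<13/4$. The results are worst-case statements about convex losses with a sparse optimum and exact training, and they do not contradict the experiments of Ma et al.

The counterexample has small pruning margins and uses very large weights to steer the first round. The separation between schedules is asymptotic: for $\rho=1$, the bound of Proposition 1 falls below $1+1/\sqrt2$ only near $\kappa=10^4$.

## 7 Conclusions

Exploring every weight in a fixed order does not reproduce dense training, even when the dense optimum is sparse. The range of condition numbers on which *C*-GaP is guaranteed to work shrinks like $1/\ln\kappa$, and no fixed slack raises the leading constant above $\pi^2$. Parallel and randomized schedules avoid this loss.

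## A Proof of Proposition 1

Write $\Sigma=H^{-1}$. The optimality conditions say that $\theta(Q)$ is the unique vector satisfying
$$\theta=w-\Sigma v,\qquad \operatorname{supp}v\subseteq Q,\qquad\theta_Q=0,\tag{1}$$
where $v=-\nabla F(\theta)$. We build $\Sigma$ in three stages.

- First, we solve a circulant model that has a cycle with exact ties.
- Next, we break the ties by an arbitrarily small perturbation.
- Finally, we make random masks enter the cycle.

### A.1 A cycle with ties

Let $N=2\kappa$, $\zeta=e^{\mathrm i\pi/\kappa}$ and $t=e^{-2h}$ with $h>0$. For $j,l\in\mathbb Z_N$ set
$$\Gamma_{jl}=\frac{\zeta^l}{\zeta^j-t\zeta^l}=\sum_{n\ge1}t^{n-1}\zeta^{n(l-j)}.$$
This is a Hermitian circulant with eigenvalues $Nt^{n-1}/(1-t^N)$ for $1\le n\le N$. Its condition number is $e^{(4\kappa-2)h}$.

For $Q\subseteq\mathbb Z_N$, partial fractions give coefficients $v_l$ with
$$\prod_{l\in Q}\frac{z-\zeta^l}{z-t\zeta^l}=1-\sum_{l\in Q}\frac{v_l\zeta^l}{z-t\zeta^l}.$$
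The values of this product at $z=\zeta^j$ therefore solve the complex version of (1), with $\Sigma=\Gamma$ and $w=\mathbf 1$.

Take $Q=Q_j:=\{j+1,\dots,j+\kappa-1\}$. Then
$$\theta_j=\prod_{n=1}^{\kappa-1}\frac{1-\zeta^n}{1-t\zeta^n}=\prod_{n=1}^{\kappa-1}\frac{e^h}{\cosh h+\mathrm i\sinh h\cot(\pi n/2\kappa)}=R\,e^{-\mathrm i\Omega(h)}\tag{2}$$
for some $R>0$. At the opposite site $j+\kappa$, each $\zeta^n$ is replaced by $\zeta^{-n}$, so $\theta_{j+\kappa}=\overline{\theta_j}$.

To make the model real, replace site $j$ by a group $G_j$ of $p$ *useful* and $p'$ *useless* coordinates. Define an isometry $V$ on $\mathbb C^N\cong\mathbb R^{2N}$ as follows. The vector $Vz$ equals $\operatorname{Re}z_j/\sqrt p$ on the useful coordinates of $G_j$, and $\operatorname{Im}z_j/\sqrt{p'}$ on the useless ones. Rescale $\Gamma$ to have smallest eigenvalue 1, which does not change $\theta$, and set
$$\Sigma_0=V\Gamma V^\top+I-VV^\top,\qquad w=V\mathbf 1 .$$
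The condition number is unchanged. When whole groups are pruned, $V$ maps the complex solution of (1) to the real one.

Choose a large $k$ with $k/(1-r)$ an integer. Put $p=\lfloor(k/\rho-1)/2\rfloor$ and $p'=k-1-p$. Choose $h$ with $\Omega(h)\in(0,\pi/2)$ and $\cos^2\Omega(h)=p/(p+p')$. As $k\to\infty$ this ratio tends to $1/(2\rho)=\cos^2(\alpha_\rho/2)$, so $h\to h_*$. We fix $k$ so large that $p,p'\ge1$, that $k/(1-r)\ge2k+1$, and that $\Sigma_0$ has condition number below $\chi$.

Partition $i$ will contain $G_i$ and $G_{i+\kappa}$. By (2), when the groups indexed by $Q_j$ are pruned, every entry in $G_j\cup G_{j+\kappa}$ has magnitude $R/\sqrt{p+p'}$. If this tie is resolved in favor of $G_j$, the next step is trained with the groups of $Q_{j+1}$ pruned. This is the desired cycle.

### A.2 Breaking the ties

Let $v_j\ne0$ be the vector $v$ in the real solution for $Q_j$. Let $g_j$ be the restriction of that solution $\theta$ to $G_j$, extended by zero. For small $\delta>0$ let $U$ have columns $u_j=\delta g_j-\delta^2v_j$.

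For each $j$, add a coordinate $b_j$ with $w_{b_j}=0$ to the partition containing $G_j$. Use the inverse Hessian
$$\Sigma_1=\begin{pmatrix}\Sigma_0+UU^\top&U\\U^\top&I\end{pmatrix}.$$
Suppose the pruned set consists of the groups in $Q_j$ and all $b_l$ with $l\ne j,j+\kappa$. Let $\theta$ and $v$ now denote the group coordinates only.

Equation (1) gives $\theta=w-\Sigma_0v+\sum_l\theta_{b_l}u_l$. Here $\theta_{b_l}$ is zero if $b_l$ is pruned and equals $-u_l^\top v$ otherwise. The supports of $u_{j+\kappa}$ and $v$ are disjoint, so
$$\theta=w-\Sigma_0v+\delta^2(v_j^\top v)(\delta g_j-\delta^2v_j).$$
Restricting to the pruned groups gives $v=v_j+O(\delta^4)$. On $G_j\cup G_{j+\kappa}$, the solution has therefore changed by
$$\delta^3\|v_j\|^2g_j+O(\delta^4).$$
The two unpruned $b$-coordinates are $O(\delta^2)$. For small $\delta$, the entries of $G_j$ are thus strictly the largest in their partition, for every $j$. Fix such a $\delta$, keeping the condition number below $\chi$.

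### A.3 Entering the cycle

Add to each partition a coordinate $c_i$ with $w_{c_i}=W$. Pad each partition to size $k/(1-r)$ with coordinates where $w=0$, and give it budget $k$. Each partition has $2p+1\le k/\rho$ nonzero weights.

Extend $\Sigma_1$ by the identity, with one exception. The off-diagonal part of the row and column of $c_\kappa$ is
$$f=\sum_{i=1}^{\kappa-1}\xi^i\,\mathbf 1_{G_i}.$$
For small $\xi>0$, the resulting $\Sigma$ is positive definite with condition number below $\chi$.

A uniform mask prunes $c_\kappa$ with probability $r$. On this event, we show by induction that step $i<\kappa$ of the first round keeps exactly $G_i\cup\{c_i\}$.

During that step the pruned set is $Q\cup\{c_\kappa\}$, where $Q$ avoids $c_\kappa$ and $G_1,\dots,G_i$. Hence $f_Q=O(\xi^{i+1})$. The trained weights are affine in $W$. By (1), their coefficient of $W$ on $S_i\setminus\{c_i\}$ is the restriction of
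$$-\frac{f-\Sigma_{\cdot Q}\Sigma_{QQ}^{-1}f_Q}{1-f_Q^\top\Sigma_{QQ}^{-1}f_Q},$$
which equals $-\xi^i(\mathbf 1_{G_i}+O(\xi))$ there. The coordinate $c_i$ has value $W$. There are finitely many masks, so choosing $\xi$ small and then $W$ large proves the claim for all of them.

Whenever no $c_i$ is pruned, (1) shows that the other coordinates do not depend on $f$ or $W$. Each $c_i$ then has value $W+O(1)$ and is kept, and the padding has value zero. Step $\kappa$ is therefore the configuration $j=\kappa$ of Section A.2, and the cycle continues forever. Each mask on it prunes $p$ of the $2p+1$ nonzero weights in every partition. ∎

## B Proof of Proposition 2

### B.1 Notation

Rescaling $F$ does not affect the algorithm. We may thus write $\Sigma=I+A$ with $\|A\|\le\varepsilon=(\chi-1)/(\chi+1)$. Put $\varepsilon'=\varepsilon/(1-\varepsilon)$, and let $\Pi_Q$ be the coordinate projection onto $Q$. Define
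$$y(Q)=\theta(Q)-\nabla F(\theta(Q)).$$
This vector agrees with $\theta(Q)$ outside $Q$, and $y(\emptyset)=w$.

Consider a round taking $P$ to $P'$. Let $P_i$ be the mask after $i$ steps. Let $x$ agree on each $S_i$ with the dense weights $\theta(P_{i-1}\setminus S_i)$. Set
$$C=P\,\triangle\,P',\qquad U=P\cup P',\qquad Z=(T\cup U)^c,\qquad D(u)=\|u_P\|^2-\|u_{P'}\|^2 .$$
The progress made in the round is $D(w)=m(P)-m(P')$.

### B.2 Convergence analysis

The argument has three parts.

- First, we control a change of mask and a pruning decision (Lemmas 1 and 2).
- Next, we join $w$ to $x$ by a short chain along which $D$ is almost constant (Lemma 3).
- Finally, we bound how far such a chain can move (Lemma 4), which forces $D(w)>0$.

**Lemma 1 (Change of mask).** *Let $y=y(Q)$, $y'=y(Q')$ and $J=\Pi_{Q'}-\Pi_Q$. Then*
$$y'-y=-(I+A\Pi_{Q'})^{-1}AJy,$$
$$\|y'-y\|\le\varepsilon'\|Jy\|,\qquad\|y'-y+AJy\|\le\varepsilon\varepsilon'\|Jy\|.$$

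*Proof.* By (1), $y=w-A\Pi_Qy$. Subtracting this from the same identity for $y'$ gives $y'-y=-AJy-A\Pi_{Q'}(y'-y)$. All three claims follow. ∎

**Lemma 2 (Magnitude pruning).** *Let $P$ be any mask, and let $P'$ keep the $k_i$ largest magnitudes of a vector $x$ in each $S_i$. Then*

*(a) $\|w_{P'\cap S_i}\|^2\le(1+1/\rho)\|(x-w)_{S_i}\|^2$ for each $i$;*

*(b) $(\rho-\frac12)D(x)\ge\rho\|x_{T\cap U}\|^2-\frac12\|x_C\|^2-\|x_Z\|^2$.*

*Proof.* It suffices to work within one partition.

(a) Let $B=T\cap P'$, and let $E$ be the set of kept coordinates outside $T$. Then $|E|=k_i-|T|+|B|\ge\rho|B|$, so $\|x_B\|\le\|x_E\|/\sqrt\rho$. Thus
$$\|w_B\|\le\|(x-w)_B\|+\|(x-w)_E\|/\sqrt\rho,$$
and Cauchy–Schwarz gives the claim.

(b) Write the left side minus the right side as $\sum_jc_jx_j^2$. The coefficients are

- $\rho-\rho\mathbf 1_T$ on $P\setminus P'$, and $\mathbf 1_Z$ outside $U$;
- $1-\rho-\rho\mathbf 1_T$ on $P'\setminus P$, and $-\rho\mathbf 1_T$ on $P\cap P'$.

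They are nonnegative outside $P'$ and nonpositive on $P'$. Hence $\sum c_jx_j^2\ge\tau^2\sum c_j$, where $\tau$ is the pruning threshold. Since $|P\setminus P'|=|P'\setminus P|$,
$$\sum_j c_j=|P\setminus P'|+|Z|-\rho|T\cap U|=k_i-|T\setminus U|-\rho|T\cap U|\ge0.\qquad∎$$

Take integers $K\ge2$ and $n$ with $K^n\ge\kappa$, and append empty partitions until there are $K^n$. At level $\ell\in\{0,\dots,n\}$, divide the partitions into consecutive intervals of length $K^{n-\ell}$. On the coordinates of the interval starting with partition $a+1$, define $u^\ell$ to equal $y(P_a)$.

Thus $u^0=y(P)$, and $u^n$ agrees with $y(P_{i-1})$ on $S_i$. Lemma 1 gives
$$\|u^0-w\|\le\varepsilon'\|w_P\|,\qquad\|x-u^n\|\le\varepsilon'\|u^n_P\|.\tag{3}$$

**Lemma 3 (One scale).** *Let $\eta=\varepsilon(2+\frac1\pi\ln K)+\varepsilon\varepsilon'\sqrt K$. For $0\le\ell<n$,*
$$\|u^{\ell+1}-u^\ell\|\le\eta\|u^\ell_C\|,$$
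$$|D(u^{\ell+1})-D(u^\ell)|\le(2\varepsilon+2\varepsilon\varepsilon'\sqrt K+\eta^2)\|u_C^\ell\|^2.$$

*Proof.* Let $J=\Pi_{P'}-\Pi_P$. Fix a level-$\ell$ interval $I$, and split the principal submatrix $A_{II}$ into blocks according to the $K$ children of $I$. Let $L_I$ be its strictly lower block-triangular part.

Between the start of $I$ and the start of a child, the mask changes only in the earlier children. Apply the last bound of Lemma 1 to each child, and add the squared errors over all children and intervals. With $L=\bigoplus_IL_I$, this gives
$$u^{\ell+1}-u^\ell=-LJu^\ell+e,\qquad\|e\|\le\varepsilon\varepsilon'\sqrt K\,\|u^\ell_C\|.\tag{4}$$

We recall the standard bound on $\|L\|$. For $1\le a,b\le K$, Fourier inversion on $\mathbb Z_{2K}$ gives
$$\mathbf 1_{a>b}=\frac{1-\mathbf 1_{a=b}}2+\frac1{2K}\sum_{\substack{0<j<2K\\ j\text{ odd}}}\cot\frac{\pi j}{2K}\,\sin\frac{\pi j(a-b)}K .$$
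Multiplying block $(a,b)$ by one of these sines does not increase the operator norm, since this operation is the difference of two unitary conjugations divided by $2\mathrm i$. Therefore
$$\|L\|\le\varepsilon\Big(1+\frac2\pi\sum_{j\le K,\ j\text{ odd}}\frac1j\Big)\le\varepsilon\Big(2+\frac{\ln K}\pi\Big),$$
which proves the first claim.

For the second, substitute (4) into $D(u)=-\langle u,Ju\rangle$. The term linear in $L$ is $\langle Ju^\ell,(L+L^\top)Ju^\ell\rangle$. Since $L_I+L_I^\top$ is $A_{II}$ without its diagonal blocks, $\|L+L^\top\|\le2\varepsilon$. The remaining terms are at most $2\|e\|\|u^\ell_C\|+\|u^{\ell+1}-u^\ell\|^2$ in absolute value. ∎

**Lemma 4 (Reach of a chain).** *Suppose $\eta<1$ and $n\eta/(1-\eta)\le\lambda<\pi/2$. Then*
$$e^{-\lambda}\|u^0_C\|\le\|u^\ell_C\|\le e^\lambda\|u^0_C\|\quad\text{for all }\ell.$$
*With $R=\|u^n_C\|$, there are $\omega,\sigma\ge0$ such that $\omega^2+\sigma^2\le\lambda^2$ and*
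$$\|(u^n-u^0)_{C^c}\|\le R\sinh\sigma,\qquad\|u^n_{C\cap T}\|\ge R\cos\omega-e^\lambda\|u^0_{C\setminus T}\|.$$

*Proof.* If $u^0_C=0$, the chain is constant and the claims are trivial. Otherwise join consecutive points by segments to obtain a path $u(s)$, and put $r(s)=\|u_C(s)\|$. On segment $\ell$ we have $r\ge(1-\eta)\|u^\ell_C\|>0$. Hence $\int\|\dot u\|/r\le\lambda$, which bounds the variation of $\ln r$ and proves the first claim.

Let $\nu=u_C/r$, $z=(u-u^0)_{C^c}$ and $\phi=\operatorname{arsinh}(\|z\|/r)$. Almost everywhere,
$$|\dot\phi|\le\frac{r\|\dot z\|+\|z\||\dot r|}{r\sqrt{r^2+\|z\|^2}}\le\frac{\sqrt{\dot r^2+\|\dot z\|^2}}r .$$
Since $\|\dot u\|^2=\dot r^2+r^2\|\dot\nu\|^2+\|\dot z\|^2$, it follows that $\|\dot\nu\|^2+\dot\phi^2\le\|\dot u\|^2/r^2$.

Set $\omega=\int\|\dot\nu\|$ and $\sigma=\int|\dot\phi|$. Minkowski's inequality gives $\omega^2+\sigma^2\le\lambda^2$. The final value of $\phi$ is at most $\sigma$, which gives the bound on $z$. The angle between $u^0_C$ and $u^n_C$ is at most $\omega$, so
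$$R\|u^0_C\|\cos\omega\le\langle u^n_C,u^0_C\rangle\le\|u^n_{C\cap T}\|\|u^0_C\|+R\|u^0_{C\setminus T}\|.$$
Dividing by $\|u^0_C\|$ completes the proof. ∎

**Proof of Proposition 2(a).** Take $K=2$ and $n=\lceil\log_2\kappa\rceil$. Only the second child of each interval changes between levels, so Lemma 1 gives $\|u^{\ell+1}-u^\ell\|\le\varepsilon'\|u^\ell_C\|$.

Together with (3), this shows that each link of the chain $w,u^0,\dots,u^n,x$ has length at most $\varepsilon'(\|u-w\|+\|w_U\|)$, where $u$ is its starting point. There are $n+2$ links and $1+\varepsilon'=(\chi+1)/2$, so $\|x-w\|\le\Delta\|w_U\|$. Lemma 2(a) yields $m(P')\le2\Delta^2(m(P)+m(P'))$, as required.

The only property of the loss used here is the first inequality of Lemma 1. For a smooth strongly convex loss, rescale so that $1/L=1-\varepsilon$ and $1/\mu=1+\varepsilon$. The convex conjugate is then $(1-\varepsilon)$-strongly convex and $(1+\varepsilon)$-smooth. Hence $(\nabla F)^{-1}(-v)=w-v-a(v)$, where $a$ is $\varepsilon$-Lipschitz and $a(0)=0$. It follows that $y=w-a(\Pi_Qy)$, so $\|y'-y\|\le\varepsilon\|y'-y\|+\varepsilon\|Jy\|$. This is the same inequality. ∎

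**Proof of Proposition 2(b).** If $w_U=0$ there is nothing to prove, so normalize $\|w_U\|=1$. The lemmas remain valid with the larger value $\varepsilon=c/(2\ln\kappa)$. Choose $K=\lceil\ln\kappa\rceil$ and $n=\lceil\ln\kappa/\ln K\rceil$. Then
$$\eta\to0,\qquad n\eta\to\frac c{2\pi},\qquad n(2\varepsilon+2\varepsilon\varepsilon'\sqrt K+\eta^2)\to0 .$$
Fix $\lambda$ with $c/(2\pi)<\lambda<d_\rho/2$. The pair $(\alpha_\rho,0)$ is feasible in the definition of $d_\rho$, so $\lambda<\pi/2$ and Lemma 4 applies for large $\kappa$. All error terms below are uniform over instances and masks.

By (3) and Lemmas 3 and 4, we have $\|u^\ell-w\|=O(1)$, $\|u^0-w\|=o(1)$ and $\|x-u^n\|=o(1)$. Summing the second bound of Lemma 3 gives
$$D(w)=D(x)+o(1).$$

Let $B=T\cap P\cap P'$ and $z=(u^n-u^0)_{C^c}$. The sets $B$ and $Z$ are disjoint subsets of $C^c$, and $w_Z=0$. Lemma 4 gives
$$\begin{aligned}
\|x_{T\cap U}\|^2&\ge R^2\cos^2\omega+\|w_B+z_B\|^2-o(1),\\
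\|x_Z\|^2&\le R^2\sinh^2\sigma-\|z_B\|^2+o(1),\\
\|x_C\|^2&=R^2+o(1).
\end{aligned}$$
Insert these in Lemma 2(b), and use $\rho\|w_B+z_B\|^2+\|z_B\|^2\ge\frac12\|w_B\|^2$. We obtain
$$(2\rho-1)D(w)\ge R^2\big[\rho(1+\cos2\omega)-\cosh2\sigma\big]+\|w_B\|^2-o(1).$$

Because $2\lambda<d_\rho$, the bracket has a positive minimum on the compact set $\omega^2+\sigma^2\le\lambda^2$. Also $R^2\ge e^{-2\lambda}\|w_C\|^2-o(1)$ and $\|w_C\|^2+\|w_B\|^2=1$. Thus $D(w)\ge\delta\ge\delta\,m(P)$ for some $\delta=\delta(\rho,c)>0$ and all large $\kappa$. ∎

## C Proof of Theorem 1

Proposition 2(b) gives the lower bound.

For the upper bound, take $h=a/(\kappa\ln\kappa)$ with $a>0$ fixed. Every argument of the arctangent in $\Omega(h)$ is $O(1/\ln\kappa)$, and
$$\sum_{j<\kappa}\cot\frac{\pi j}{2\kappa}=\frac{2\kappa}\pi(\ln\kappa+O(1)).$$
Hence $\Omega(h)\to2a/\pi$. By monotonicity, $h_*\kappa\ln\kappa\to\pi\alpha_\rho/4$. Proposition 1 then gives
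$$\chi_C(\kappa,\rho)\le e^{(4\kappa-2)h_*}=1+\frac{\pi\alpha_\rho+o(1)}{\ln\kappa}.$$

It remains to evaluate $d_\rho$, which is nondecreasing in $\rho$ and at most $\alpha_\rho$.

**The case $\rho=1$.** Let $\beta_0=\ln(2+\sqrt3)$, so that $\cosh\beta_0=2$ and $(0,\beta_0)$ is feasible. The derivative of $\cosh\sqrt u$ is at least $1/2$. If $\alpha^2+\beta^2<\beta_0^2$, then $\cosh\beta<2-\alpha^2/2\le1+\cos\alpha$. Thus $d_1=\beta_0$.

**The case $\rho\ge13/4$.** We have $\tan(\alpha_\rho/2)=\sqrt{2\rho-1}\ge\alpha_\rho$, because $t-2\arctan t$ is increasing for $t>1$ and positive at $t=\sqrt{11/2}$.

Suppose $\alpha^2+\beta^2<\alpha_\rho^2$, and put $b=\alpha_\rho^2-\alpha^2\in(\beta^2,\pi^2)$. The function $\cos(\sqrt u/2)$ is convex on $[0,\pi^2]$. Its tangent at $u=\alpha_\rho^2$ gives
$$\cos\frac\alpha2\ge\cos\frac{\alpha_\rho}2\Big(1+\frac{b\tan(\alpha_\rho/2)}{4\alpha_\rho}\Big)\ge\cos\frac{\alpha_\rho}2\Big(1+\frac b4\Big).$$
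Squaring,
$$\rho(1+\cos\alpha)\ge(1+b/4)^2\ge\cosh\sqrt b>\cosh\beta .$$
The middle inequality holds because $(\cosh\sqrt b-1-b/2)/b^2$ is increasing and is below $0.059<1/16$ at $b=\pi^2$. So $(\alpha,\beta)$ is infeasible, and $d_\rho=\alpha_\rho$. ∎

## D Proof of Theorem 2

We use the normalization of Section B.1.

**(a)** Let $v=-\nabla F(\theta(P))$, and let $E_i$ be the complement of $P\setminus S_i$. Growing $S_i$ changes the trained weights by $(H_{E_iE_i})^{-1}v_{E_i}$, and $v_{E_i}$ is supported on $S_i$. The change on $S_i$ is therefore $M_iv_{S_i}$, where $M_i$ is a principal block of that inverse. Its spectrum lies in $[1-\varepsilon,1+\varepsilon]$.

With $M=\bigoplus M_i$, the combined dense vector is $x=w+(M-\Sigma)v$. Since $w_P=\Sigma_{PP}v_P$,
$$\|x-w\|\le2\varepsilon\|v\|\le\frac{2\varepsilon}{1-\varepsilon}\|w_P\|=(\chi-1)\|w_P\|.$$
Lemma 2(a) completes the proof.

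**(b)** A serial step on $i$ produces the same mask on $S_i$ as *P*-GaP does. By (a), a uniform step multiplies the expected missed mass by at most $1-(1-\gamma)/\kappa$. Iterate $\kappa$ times.

**(c)** Assume $\varepsilon\le1/2$. All implied constants are absolute. At any point in the round, let $P$ be the current mask, $e=y(P)-w$, and $\mathcal R$ the set of unvisited partitions. For $i\in\mathcal R$, let $P^i$ be the mask obtained if $i$ comes next, and put
$$a_i=\|e_{S_i}\|,\qquad\mu_i=\|w_{P\cap S_i}\|,\qquad\nu_i=\|w_{P^i\cap S_i}\|.$$
Write $a^2=\sum_{\mathcal R}a_i^2$ and $\mu^2=\sum_{\mathcal R}\mu_i^2$. Consider the potential
$$\Psi=(\text{missed mass in visited partitions})+3a^2+\mu^2/4 .$$

By Lemma 1, the dense weights on $S_i$ are within $a_i+\varepsilon'(a_i+\mu_i)$ of $w_{S_i}$. Lemma 2(a) gives
$$\nu_i^2\le2a_i^2+O(\varepsilon)(a_i^2+\mu_i^2).$$
Lemma 1 with the two masks exchanged gives
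$$\Delta_i:=y(P^i)-y(P)=-(I+A\Pi_P)^{-1}As_i,\qquad s_i=(\Pi_{P^i}-\Pi_P)\,y(P^i),$$
where $\|s_i\|\le(1+\varepsilon')(a_i+\mu_i+\nu_i)=O(a_i+\mu_i)$.

The vectors $s_i$ have disjoint supports, and the matrix applied to them does not depend on $i$. Hence both $\sum\|\Delta_i\|^2$ and $\|\sum\Delta_i\|^2$ are $O(\varepsilon^2)(a^2+\mu^2)$.

Let $e_{\mathcal R}$ be the restriction of $e$ to the unvisited partitions. If $i$ comes next, $a^2$ changes by at most
$$-a_i^2+2\langle e_{\mathcal R},\Delta_i\rangle+2a_i\|\Delta_i\|+\|\Delta_i\|^2 .$$
Summed over $i\in\mathcal R$, this is at most $-a^2+O(\varepsilon)(a^2+\mu^2)$. The conditional expected change of $\Psi$ is therefore at most
$$\frac{-a^2-\mu^2/4+O(\varepsilon)(a^2+\mu^2)}{|\mathcal R|},$$
which is nonpositive for small $\varepsilon$.

At the start of the round, $\Psi\le(3\varepsilon'^2+\frac14)m(P)\le m(P)/2$ for small $\varepsilon$. At the end, $\Psi=m(P')$. ∎
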